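# HOW MANY ERROR DIMENSIONS CAN A NONPARAMETRIC REGRESSION ESTIMATOR ADAPT TO?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linton and Xiao showed that kernel regression can adapt to an unknown scalar error density whatever the number of regressors. We find how large the dimension $p$ of the error can be. The errors are symmetric and independent of the regressors, the regression function is Hölder with exponent at most one, and squared error is averaged over the $p$ coordinates.

If the error is a standard normal vector plus an independent vector of squared length at most $(\kappa-1)p$, the critical dimension is $2\log n/\log\kappa$. A fixed fraction below it, one estimator is uniformly equivalent to the infeasible local likelihood benchmark. A fixed fraction above it, there is a family of densities with relative efficiency tending to $\kappa$ over which no estimator improves on the maximal risk of the Nadaraya–Watson estimator, even in the asymptotic constant. If instead the error density is log-concave, with bounded covariance and Lipschitz score, uniform adaptation is possible if and only if $p=n^{o(1)}$.

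*Keywords:* Adaptive Estimation; High Dimension; Local Likelihood; Log-Concavity; Minimax Lower Bound.

*AMS subject classifications:* 62G08, 62G20, 62H12. *JEL Codes:* C13, C14.

## 1 Introduction

In a regression with symmetric errors, ignorance of the error density often costs nothing in large samples. The score can be learned from the residuals, and the resulting estimator has the variance that maximum likelihood would have with the density given. Such an estimator is called adaptive.

The idea goes back to Stein (1956), and was carried out by Stone (1975) for location and by Bickel (1982) for linear regression. Linton and Xiao (2001) brought it to nonparametric regression, where the standard of comparison is the local likelihood estimator of Staniswalis (1989). Young, Shah and Samworth (2026) have recently removed the assumptions of independence and symmetry.

A second line of work asks whether adaptation is uniform in the density. With scalar errors, fine structure in the density can prevent this (Klaassen, 1979; Compton and Valiant, 2025). Uniformity is restored by Gaussian smoothing (Gupta, Lee and Price, 2023a) or, at the level of rates, by log-concavity (Wang and Gao, 2026). With vector errors, the adaptive procedures known to us keep the dimension fixed, and often impose elliptical symmetry (Bickel, 1982; Hodgson, Linton and Vorkink, 2002). Gupta, Lee and Price (2023b) allow a high dimension but take the density as known.

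Consider the system of regressions
$$Y_i=m(X_i)+\varepsilon_i,\qquad X_i\in[0,1]^d,\quad Y_i\in\mathbb R^p,\quad i=1,\dots,n. \tag{1}$$
Linton and Xiao take $p=1$. They stress that adaptation holds for every $d$ and that the potential gain is unbounded. In the first remark after their theorem, they warn against explaining the result by the fact that $\varepsilon$ has fewer dimensions than $X$. We ask what limit the dimension of $\varepsilon$ does impose.

The answer does not involve $d$. We study two classes of smooth symmetric densities, in each of which local likelihood can reduce the average variance by a factor of at most $\kappa$.

- For bounded mixtures of standard normal densities, there is a sharp transition at $\kappa^{p/2}=n$. Below it the whole gain is available uniformly. Above it, in the worst case, none is.
- For log-concave densities with bounded covariance and Lipschitz score, the dimension may be far larger. The necessary and sufficient condition is $\log p=o(\log n)$.

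Both lower bounds apply to all estimators. To our knowledge, neither threshold has been determined before. They matter for systems with many equations, because they show when some restriction on the joint law of the errors becomes unavoidable.

The proofs borrow from several sources. The first threshold combines random spherical codes (Shannon, 1959) with soft covering (Wyner, 1975; Han and Verdú, 1993), in the importance sampling form of Chatterjee and Diaconis (2018). Biroli and Mézard (2024) study related transitions for kernel density estimators when $\log n$ is proportional to the dimension.

The second threshold rests on an entropy bound for log-concave laws. We derive it from Guan's (2024) estimate for the stochastic localization of Eldan (2013), together with the heat flow map of Kim and Milman (2012). Mikulincer and Shenfeld (2024) and Bizeul and Klartag (2025) contain related transport and entropy results. The matching example is a spherical spin glass at high temperature (Crisanti and Sommers, 1992).

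Section 2 describes the benchmark and the estimator. Section 3 states the results, and Section 4 gives the two examples. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear map, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For a random element $V$, $\|V\|_q=(E\|V\|^q)^{1/q}$. The vector $Z$ is standard normal in $\mathbb R^p$ with density $\varphi$, and $W_2$ is the quadratic Wasserstein distance.

## 2 The Model and Estimator

### 2.1 The Model and an Infeasible Estimator

We estimate $m(x)$ at a fixed interior point $x$. The dimension $d$ is fixed, while $p$ and the error density $f$ may change with $n$. Put
$$s=\nabla\log f,\qquad \mathcal I=E\,s(\varepsilon)s(\varepsilon)^\top,\qquad \Sigma=E\,\varepsilon\varepsilon^\top,$$
$$\sigma^2(f)=p^{-1}\operatorname{tr}\Sigma,\qquad v(f)=p^{-1}\operatorname{tr}\mathcal I^{-1}.$$
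The relative efficiency of local likelihood is $\sigma^2(f)/v(f)$.

Given a kernel $K$ and a bandwidth $h$, let $N=nh^d$ and
$$w_i=\frac{K((X_i-x)/h)}{\sum_jK((X_j-x)/h)}.$$
The Nadaraya–Watson estimator is $\sum_iw_iY_i$. The local likelihood estimator maximizes $\sum_iw_i\log f(Y_i-\theta)$. Our benchmark is its linear expansion
$$\bar\theta_f=\sum_iw_i\{m(X_i)+\psi_f(\varepsilon_i)\},\qquad \psi_f=-\mathcal I^{-1}s. \tag{2}$$
It has the bias of the kernel estimator, with $v(f)$ in place of $\sigma^2(f)$ in the variance.

For a class $\mathcal F$ of error densities and the Hölder class $\mathcal H$ of Assumption A2 below, define
$$\Delta_n(\hat\theta,\mathcal F)=\sup_{f\in\mathcal F,\ m\in\mathcal H}\frac Np\,E\|\hat\theta-\bar\theta_f\|^2 .$$
We say that *uniform adaptation is possible* over $\mathcal F$ if, for every kernel and bandwidth allowed by A3, some estimator has $\Delta_n\to0$.

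Our lower bounds concern the maximal risk
$$R_n(\hat\theta,f)=\sup_{m\in\mathcal H}p^{-1}E\|\hat\theta-m(x)\|^2 .$$
Let $\beta,L$ be the Hölder exponent and constant, and let $f_X$ be the design density. Put $\omega(u)=(1-\|u\|^\beta)_+$, $\mu_1=\int\omega$ and $\mu_2=\int\omega^2$. For $v>0$, define $h_n(v)$ and $r_n(v)$ by
$$n\,h_n(v)^{2\beta+d}L^2f_X(x)(\mu_1-\mu_2)=v,\qquad r_n(v)=L^2h_n(v)^{2\beta}\Big(1-\frac{\mu_2}{\mu_1}\Big). \tag{3}$$
Thus $r_n(v)$ is a constant multiple of $(v/n)^{2\beta/(2\beta+d)}$. The following calculation is standard.

**PROPOSITION 1.** *Assume A1 and A2, and take $K=\omega/\mu_1$ and $h=h_n(v)$. If $\xi_i$ are i.i.d. and centered with $E\|\xi_i\|^2\le(v+o(1))p$, then*
$$\sup_{m\in\mathcal H}p^{-1}E\Big\|\sum_iw_i\{m(X_i)+\xi_i\}-m(x)\Big\|^2\le(1+o(1))\,r_n(v).$$

### 2.2 Our Estimator

A *$\Lambda$-dictionary* is a finite set $\mathcal D$ of odd maps $g:\mathbb R^p\to\mathbb R^p$ satisfying
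$$\|\nabla g(y)\|\le\Lambda,\qquad \|\nabla g(y)-\nabla g(y')\|\le\Lambda\|y-y'\| .$$
Its members are candidate scores. The dictionaries used for unknown $f$ are constructed in Lemmas G1 and L2.

Let $n_0=\lfloor n/\log n\rfloor$. Let $S_0$ index the first $n_0$ observations, $S_1$ the next $n_0$, and $S_2$ the rest. Given residuals $\tilde\varepsilon_i$, put
$$\hat J_g=\frac1{n_0}\sum_{i\in S_1}\nabla g(\tilde\varepsilon_i),\qquad \hat\chi_g(y)=g(y)-\hat J_gy .$$
Choose $(\hat g,\hat B)$ to minimize
$$\hat Q(g,B)=\frac1{n_0}\sum_{i\in S_1}\|\tilde\varepsilon_i-B\hat\chi_g(\tilde\varepsilon_i)\|^2$$
over $g\in\mathcal D$ and $p\times p$ matrices with $\|B\|\le\kappa p$. The estimator is
$$\hat\theta=\sum_{i=1}^nw_iY_i-\hat B\sum_{i\in S_2}w_i\hat\chi_{\hat g}(\tilde\varepsilon_i). \tag{4}$$

The correction is insensitive to small shifts, so it can remove noise while leaving the leading bias unchanged. This use of odd moment functions follows Newey (1988). The criterion is a form of score matching; see Feng, Kao, Xu and Samworth (2024).

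### 2.3 Estimation of the Residuals

Divide $[0,1]^d$ into $\lceil1/h\rceil^d$ equal cubes. On each cube, let $\tilde m$ be the average of those $Y_i$, $i\in S_0$, whose regressors lie in it. Set $\tilde\varepsilon_i=Y_i-\tilde m(X_i)$ for $i\notin S_0$. As in Linton and Xiao, the score is learned from residuals over the whole design space.

## 3 Main Results

### 3.1 Assumptions

**A1.** *The $X_i$ are i.i.d. with a continuous positive density $f_X$ on $[0,1]^d$. The $\varepsilon_i$ are i.i.d., independent of the regressors, and $f(y)=f(-y)$.*

**A2.** *For fixed $0<\beta\le1$ and $L>0$, $m$ belongs to the class $\mathcal H$ of maps with $\|m(z)-m(z')\|\le L\sqrt p\,\|z-z'\|^\beta$.*

**A3.** *$K$ is a bounded probability density with compact support. Also, $N\ge n^\alpha$ for some $\alpha>0$, and $Nh^{2\beta}=O(1)$.*

Expectations are conditional on the regressors. All statements hold for almost every sequence $X_1,X_2,\dots$.

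Fix $\kappa>1$. We consider two classes of symmetric error densities.

- $\mathcal G_p$ consists of the densities of $U+Z$, where $U$ is symmetric, independent of $Z$, and $\|U\|^2\le(\kappa-1)p$.
- $\mathcal L_p$ consists of the symmetric positive $C^2$ densities with $-I_p\preceq\nabla^2\log f\preceq0$ and $\Sigma\preceq\kappa I_p$.

In both classes, $1\le v(f)\le\sigma^2(f)\le\kappa$. Neither requires independent coordinates or elliptical symmetry. Below, $\gamma_0>0$ is a small constant depending only on $\alpha,\beta,d,\kappa$.

### 3.2 Critical Dimensions

**THEOREM 1.** *Assume A1 and A2. Let $p^*=2\log n/\log\kappa$ and fix $\eta\in(0,1)$.*

*(a) If A3 holds and $p\le(1-\eta)p^*$, there is a dictionary for which (4) satisfies $\Delta_n(\hat\theta,\mathcal G_p)\to0$.*

*(b) If $p\ge(1+\eta)p^*$, there are families $\mathcal F_n\subset\mathcal G_p$, on which $\sigma^2(f)=\kappa$ and $v(f)\to1$ uniformly, such that*
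$$\inf_{\hat\theta}\sup_{f\in\mathcal F_n}R_n(\hat\theta,f)=(1+o(1))\,r_n(\kappa).$$
*The Nadaraya–Watson estimator attains this risk. If also $p\le n^{\gamma_0}$, an estimator that knows $f$ has risk at most $(1+o(1))r_n(1)$, uniformly on $\mathcal F_n$.*

**THEOREM 2.** *Assume A1 and A2.*

*(a) If A3 holds and $p\le n^{\gamma_0}$, there is a dictionary for which (4) satisfies*
$$\Delta_n(\hat\theta,\mathcal L_p)=O\Big(\Big(\frac{\log 2p}{\log n}\Big)^{1/6}\Big).$$

*(b) There are $v_0\in(1,\kappa)$ and $c\in(0,1)$, depending only on $\kappa$, with the following property. Fix $\gamma\in(0,1/2]$ and put $v_1=(1-c\gamma^6)v_0$. If $p\ge n^\gamma$, then for large $n$ there are families $\mathcal F_n\subset\mathcal L_p$, on which $\sigma^2(f)\to v_0$ uniformly and $v(f)\le v_1$, such that*
$$\inf_{\hat\theta}\sup_{f\in\mathcal F_n}R_n(\hat\theta,f)=(1+o(1))\,r_n(v_0).$$
*The Nadaraya–Watson estimator attains this risk. If also $p\le n^{\gamma_0}$, an estimator that knows $f$ has risk at most $(1+o(1))r_n(v_1)$, uniformly on $\mathcal F_n$.*

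**COROLLARY.** *Assume A1 and A2. Uniform adaptation over $\mathcal G_p$ is possible if $\limsup p/p^*<1$ and impossible if $\limsup p/p^*>1$. Over $\mathcal L_p$ it is possible if and only if $\log p/\log n\to0$.*

REMARK 1. The critical dimension depends on $n$, although the estimate at $x$ effectively averages only $N$ observations. Suppose an estimator uses only the data within distance $O(h_n(\kappa))$ of $x$. The proof of Theorem 1(b), with $n$ replaced by the number of these observations, shows that it fails as soon as $p\ge(1+\eta)\frac{2\beta}{2\beta+d}p^*$. Between this dimension and $p^*$, pooling distant residuals as Linton and Xiao do is therefore necessary.

REMARK 2. For $p=1$, kernel estimators fall short of the exact minimax constant. Here the constant is exact because $p\to\infty$, by the mechanism found by Pinsker (1980).

REMARK 3. For fixed $p$, both classes permit uniform adaptation. The densities in the lower bounds are positive, symmetric and infinitely differentiable, with Gaussian tails. The failure is caused by the dimension.

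REMARK 4. Estimator (4) searches a very large dictionary, and we make no claim of computational feasibility. We do not claim that the exponents $1/6$ and $6$ are sharp. Theorem 2(a) concerns the average over coordinates and does not assert efficiency in every direction.

## 4 Examples

**Example 1.** Let $M=\lceil n^{1+\eta/2}\rceil$. Draw centers $u_1,\dots,u_M$ independently and uniformly from the sphere of radius $\sqrt{(\kappa-1)p}$, and put
$$f(y)=\frac1{2M}\sum_{j=1}^M\{\varphi(y-u_j)+\varphi(y+u_j)\}. \tag{5}$$
When $M$ is well below $\kappa^{p/2}$, someone who knows $f$ can recognize the center behind each residual and subtract it. When $M$ is well above $n$, almost every center in the sample appears only once, so it cannot be learned. Both conditions hold when $p\ge(1+\eta)p^*$.

For orientation, the $t(3)$ errors simulated by Linton and Xiao have relative efficiency 2, and their largest sample has $n=1000$. These values give $p^*\approx20$. Raising $n$ to one million gives only $p^*\approx40$.

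**Example 2.** Let $k$ be the smallest even integer with $k\ge6/\gamma$. Let $\Gamma$ be a $k$-way array with $p^k$ independent standard normal entries. Fix a smooth function $\zeta$ with values in $[0,1]$, supported in $[1/2,2]$ and equal to one on $[3/4,3/2]$. Write $\zeta_y=\zeta(\|y\|/\sqrt p)$, and for a small $b>0$ put
$$H(y)=\sqrt p\,\zeta_y\big\langle\Gamma,(y/\|y\|)^{\otimes k}\big\rangle,\qquad \ell(y)=e^{bH(y)-b^2p\zeta_y^2/2},\qquad f_\Gamma=\frac{\ell\varphi}{z_\Gamma}, \tag{6}$$
where $z_\Gamma=\int\ell\varphi$. With high probability, $f_\Gamma$ is strongly log-concave, has covariance close to $I_p$, and has more Fisher information than the normal by a fixed factor. Yet if $\Gamma$ is hidden and $p\ge n^\gamma$, a sample of size $n$ from $f_\Gamma$ is asymptotically indistinguishable from a normal sample.

## 5 Appendix

### 5.1 Preliminaries

Under A1 and A3, Bernstein's inequality and the Borel–Cantelli lemma give the following facts almost surely.

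- For each fixed bounded, compactly supported $q$, $N^{-1}\sum_iq((X_i-x)/h)\to f_X(x)\int q$.
- We have $\sum_iw_i^2=O(1/N)$ and $\sum_{i\notin S_2}w_i^2=O(1/(N\log n))$.
- For large $n$, each cube of Section 2.3 contains at least a constant multiple of $N/\log n$ points from $S_0$.

The bandwidths $h_n(v)$ satisfy A3 for large $n$, and for them $Nr_n(v)$ is a positive constant.

In both error classes, integration by parts gives $E\nabla g(\varepsilon)=-E\,g(\varepsilon)s(\varepsilon)^\top$ for Lipschitz $g$. Taking $g(y)=y$ yields $\mathcal I^{-1}\preceq\Sigma$. In $\mathcal G_p$ we have $s(\varepsilon)=-E(Z\mid\varepsilon)$, so
$$s(y)=E(U\mid\varepsilon=y)-y,\qquad \mathcal I=I_p-E\operatorname{Cov}(U\mid\varepsilon). \tag{7}$$
In $\mathcal L_p$ we have $\mathcal I=-E\nabla s(\varepsilon)$. Hence $I_p\preceq\mathcal I^{-1}\preceq\Sigma$ in both classes. Also $E\|\varepsilon\|^6\le C(\kappa p)^3$ with $C$ absolute; for $\mathcal L_p$ this is Borell's moment inequality.

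PROOF OF PROPOSITION 1. Since $\int\omega(u)\|u\|^\beta du=\mu_1-\mu_2$, the squared bias divided by $p$ is at most $(1+o(1))L^2h^{2\beta}(\mu_1-\mu_2)^2/\mu_1^2$. The variance divided by $p$ is at most $1+o(1)$ times
$$\frac{v\mu_2}{Nf_X(x)\mu_1^2}=L^2h^{2\beta}\frac{(\mu_1-\mu_2)\mu_2}{\mu_1^2}.$$
The two leading terms add up to $r_n(v)$. ∎

**LEMMA A.** *Assume A1–A3 and fix $\nu\in(0,1)$. Let $\mathcal D$ be a $\Lambda$-dictionary with $\Lambda\ge2\kappa p$ and $\log|\mathcal D|\le n^{1-\nu}$. Uniformly over $f\in\mathcal G_p\cup\mathcal L_p$ and $m\in\mathcal H$,*
$$\frac NpE\|\hat\theta-\bar\theta_f\|^2=O\Big(\frac{\|\Sigma\|^3}p\min_{g\in\mathcal D}\|g(\varepsilon)-s(\varepsilon)\|_2^2+\frac1{\log n}+\Lambda^Cn^{-c}\Big),$$
*where $C$ is absolute and $c>0$ depends only on $\alpha$ and $\nu$.*

PROOF. The values of $C$ and $c$ may change from line to line, and $n$ is large.

*The population criterion.* Put $J_g=E\nabla g(\varepsilon)$, $\chi_g(y)=g(y)-J_gy$, $\psi_{g,B}(y)=y-B\chi_g(y)$ and $Q(g,B)=E\|\psi_{g,B}(\varepsilon)\|^2$. Since $E\nabla\psi_{g,B}=I_p$, we have $E\psi_{g,B}s^\top=-I_p$. Therefore
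$$Q(g,B)=\operatorname{tr}\mathcal I^{-1}+\|\psi_{g,B}(\varepsilon)-\psi_f(\varepsilon)\|_2^2. \tag{8}$$
The choice $B=\mathcal I^{-1}$ is allowed. With $r=g-s$, it gives
$$\psi_{g,B}(y)-\psi_f(y)=-\mathcal I^{-1}\{r(y)+(E\,rs^\top)y\}.$$
Applying Cauchy–Schwarz to each row and using $\mathcal I\preceq I_p$ gives $\|E\,rs^\top\|_{HS}\le\|r(\varepsilon)\|_2$. Thus
$$\min Q-\operatorname{tr}\mathcal I^{-1}\le4\|\Sigma\|^3\min_g\|g(\varepsilon)-s(\varepsilon)\|_2^2. \tag{9}$$

*The sample criterion.* Write $\tilde\varepsilon_i=\varepsilon_i+e_i$. The pilot has bias $O(\sqrt{p/N})$ and averages at least a constant multiple of $N/\log n$ errors. So
$$\|e_i\|_4\le\Lambda^CN^{-1/2}\log n. \tag{10}$$
Let $t$ range over the entries of $\nabla g(y)$ and the products of two coordinates of $(y,g(y))$, for all $g\in\mathcal D$. There are at most $5p^2|\mathcal D|$ such functions, and they satisfy
$$|t(y)|\le\Lambda^2(1+\|y\|^2),\qquad |t(y+e)-t(y)|\le\Lambda^2\|e\|(1+2\|y\|+\|e\|).$$
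Define
$$D_n=\max_t\Big|n_0^{-1}\sum_{i\in S_1}t(\tilde\varepsilon_i)-Et(\varepsilon)\Big|.$$
By (10), replacing $\tilde\varepsilon_i$ with $\varepsilon_i$ changes $D_n$ by at most $\Lambda^Cn^{-c}$ in $L^2$. By the sixth moment bound, restricting each $t$ to $\|y\|\le n^{\nu/8}$ changes it by at most $\Lambda^Cn^{-\nu/8}$. For the restricted functions, Hoeffding's inequality and a union bound give the $L^2$ bound $\Lambda^Cn^{\nu/4}(n^{1-\nu}/n_0)^{1/2}$. Hence $\|D_n\|_2\le\Lambda^Cn^{-c}$.

Now $Q(g,B)=\operatorname{tr}(AVA^\top)$, where $A=(I_p+BJ_g,\,-B)$ and $V$ is the second moment matrix of $(\varepsilon,g(\varepsilon))$. The criterion $\hat Q$ is its sample analogue. So $\sup|\hat Q-Q|\le\Lambda^CD_n$, and also $\|\hat J_g-J_g\|\le\min(pD_n,2\Lambda)$. It follows that
$$EQ(\hat g,\hat B)\le\min Q+\Lambda^Cn^{-c},\qquad \|\hat J_{\hat g}-J_{\hat g}\|_4\le\Lambda^Cn^{-c}. \tag{11}$$

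*The expansion.* We have $\hat\theta-\bar\theta_f=T_1+T_2-\hat BT_3$, where
$$T_1=\sum_{i\notin S_2}w_i\{\varepsilon_i-\psi_f(\varepsilon_i)\},\qquad T_2=\sum_{i\in S_2}w_i(\psi_{\hat g,\hat B}-\psi_f)(\varepsilon_i),\qquad T_3=\sum_{i\in S_2}w_id_i,$$
$$d_i=\hat g(\varepsilon_i+e_i)-\hat g(\varepsilon_i)-\hat J_{\hat g}e_i-(\hat J_{\hat g}-J_{\hat g})\varepsilon_i .$$
First, $E\|T_1\|^2=O(p/(N\log n))$.

Next, condition on the observations in $S_0\cup S_1$. The summands of $T_2$ are independent, and they are centered by symmetry. By (8),
$$E\|T_2\|^2\le O(1/N)\{EQ(\hat g,\hat B)-\operatorname{tr}\mathcal I^{-1}\},$$
which is controlled by (9) and (11).

Finally, the $d_i$ are conditionally independent, with
$$\|d_i\|\le2\Lambda\|e_i\|+\|\hat J_{\hat g}-J_{\hat g}\|\,\|\varepsilon_i\|.$$
By Taylor's theorem, their conditional means have norm at most $\Lambda\|e_i\|^2+\|\hat J_{\hat g}-J_{\hat g}\|\,\|e_i\|$. By (10) and (11), the first bound has $L^2$ norm at most $\Lambda^Cn^{-c}$, and the second at most $\Lambda^Cn^{-c}N^{-1/2}$. Since $\sum w_i=1$ and $\sum w_i^2=O(1/N)$, we get $NE\|\hat BT_3\|^2\le\Lambda^Cn^{-c}$. ∎

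**LEMMA B.** *Assume the design condition in A1, let $p\to\infty$, and fix $v>0$. There is a prior on $\mathcal H$ with the following property. Let the errors and some side information be jointly independent of $m$. Suppose that, given the side information, the errors are independent with known smooth positive densities whose information matrices have traces $j_i$. If $\max_iEj_i\le(1+o(1))p/v$, then every estimator has Bayes risk*
$$p^{-1}E\|\hat\theta-m(x)\|^2\ge(1-o(1))\,r_n(v).$$
*For estimators based on the data alone, this remains true if the joint law of the errors is changed by $o(1)$ in total variation.*

PROOF. Take $h=h_n(v)$ and $m(z)=a\,\omega((z-x)/h)$, where $\|a\|^2\le A^2:=L^2h^{2\beta}p$. Then $m\in\mathcal H$ and $m(x)=a$.

Give $a$ a density proportional to $(1-\|a\|^2/A^2)_+^q$, with $q=\sqrt p$. Then $T=\|a\|^2/A^2$ has the $\mathrm{Beta}(p/2,q+1)$ law, and the prior information has trace
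$$j_0=\frac{4q^2}{A^2}E\frac T{(1-T)^2}=\frac{p(p+2q)q}{(q-1)A^2}=(1+o(1))\frac p{L^2h^{2\beta}}.$$
The multivariate van Trees inequality (Gill and Levit, 1995) bounds the conditional mean squared error below by
$$\frac{p^2}{j_0+\sum_i\omega((X_i-x)/h)^2j_i}.$$
Average over the side information using Jensen's inequality. By (3), the risk per coordinate is at least
$$\frac{1-o(1)}{L^{-2}h^{-2\beta}+Nf_X(x)\mu_2/v}=(1-o(1))\,r_n(v).$$

For the last assertion, project the estimator onto the ball $\|a\|\le A$. This does not increase the loss, and it bounds the loss per coordinate by $4A^2/p=O(r_n(v))$. ∎

### 5.2 Proof of Theorem 1

Put $R=\sqrt{(\kappa-1)p}$. For $f\in\mathcal G_p$, the first two derivatives of $y\mapsto E(U\mid\varepsilon=y)$ are the second and third conditional central moments of $U$. Their norms are at most $R^2$ and $8R^3$. By (7), every finite set of scores from $\mathcal G_p$ is therefore a $\Lambda$-dictionary with $\Lambda=C_\kappa p^2$.

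#### 5.2.1 The Upper Bound

**LEMMA G1.** *If $p\le(1-\eta)p^*$, then for large $n$ there is a set $\mathcal D$ of scores from $\mathcal G_p$ with $\log|\mathcal D|\le n^{1-\eta/3}$ and*
$$\sup_{f\in\mathcal G_p}\min_{g\in\mathcal D}\|g(\varepsilon)-s(\varepsilon)\|_2^2\le n^{-c},$$
*where $c>0$ depends only on $\eta$ and $\kappa$.*

PROOF. Let $M=\lceil n^{1-\eta/2}\rceil$. For $u=(u_1,\dots,u_M)$ with $\|u_j\|\le R$, let $D_u(y)$ be the posterior mean in (7) when $U$ is uniform on the $2M$ points $\pm u_j$. Let $\mathcal D$ consist of the maps $D_u(y)-y$, with each $u_j$ in a $1/n$-net of the ball of radius $R$. Then
$$\log|\mathcal D|\le Mp\log(1+2Rn)\le n^{1-\eta/3}.$$

Fix $f$, write $\varepsilon=U+Z$, and put $D(y)=E(U\mid\varepsilon=y)$ and $\lambda(u,y)=\varphi(y-u)/f(y)$. If $\varphi_\kappa$ is the $N(0,\kappa I_p)$ density, then
$$\log\lambda(U,\varepsilon)\le\frac p2\log\kappa+\frac{\langle U,Z\rangle}\kappa+\frac{\kappa-1}{2\kappa}(p-\|Z\|^2)+\log\frac{\varphi_\kappa(\varepsilon)}{f(\varepsilon)} .$$
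The first term is at most $(1-\eta)\log n$. Each of the next two exceeds $z>0$ with probability at most $e^{-z^2/(4p)}$. The last does so with probability at most $e^{-z}$, by Markov's inequality. Take $z=(\eta/12)\log n$ and $T=n^{1-3\eta/4}$. Since $p=O(\log n)$, we get $P\{\lambda(U,\varepsilon)>T\}\le n^{-c}$.

Now draw $u_1,\dots,u_M$ independently from the law of $U$, and independently of $\varepsilon$. For a scalar or vector function $q$ with $\|q\|\le1$ on the ball, let
$$\bar q(y)=\frac1{2M}\sum_{j,\pm}q(\pm u_j)\lambda(\pm u_j,y).$$
Its mean is $E\{q(U)\mid\varepsilon=y\}$. Treat the two signs separately and split the summands according to whether $\lambda\le T$. Since $E\{\lambda(u_1,y)^2;\lambda\le T\}\le T$, we obtain
$$E\|\bar q(\varepsilon)-E\{q(U)\mid\varepsilon\}\|\le\sqrt{T/M}+2P\{\lambda(U,\varepsilon)>T\}=:\delta_n .$$
Apply this to $q_0=1$ and $q_1(u)=u/R$. We have
$$D_u-D=(R\bar q_1-D)-D_u(\bar q_0-1),\qquad \|D_u\|\le R,\qquad \|D\|\le R .$$
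Hence $E\|D_u(\varepsilon)-D(\varepsilon)\|^2\le4R^2\delta_n$, and some fixed $u$ achieves this bound.

Finally, move each $u_j$ to the net along a segment. Differentiating the posterior weights shows that $D_u(y)$ changes by at most $\{1+2R(\|y\|+R)\}/n$. Since $R^2=O(\log n)$, the lemma follows. ∎

Part (a) follows from Lemmas A and G1, because $\Lambda$ and $\|\Sigma\|\le\kappa p$ are bounded by powers of $\log n$.

#### 5.2.2 The Lower Bound

**LEMMA G2.** *If $p\ge(1+\eta)p^*$, the random density (5) satisfies $\|\mathcal I-I_p\|\to0$ in probability.*

PROOF. Let $\rho$ be the cosine of the angle between $U$ and $\varepsilon=U+Z$. Gaussian tail bounds show that $\rho$ converges to $\sqrt{1-1/\kappa}$, with any fixed deviation having probability $O(e^{-cp})$.

For a center independent of $\varepsilon$, the squared cosine has the $\mathrm{Beta}(1/2,(p-1)/2)$ law. This is stochastically smaller than $\mathrm{Beta}(1,(p-1)/2)$, so it exceeds $\rho_0^2$ with probability at most $(1-\rho_0^2)^{(p-1)/2}$. We have
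$$\log M\le\frac{1+\eta/2}{1+\eta}\cdot\frac p2\log\kappa+1 .$$
We can therefore fix $0<\rho_0<\sqrt{1-1/\kappa}$ with $M(1-\rho_0^2)^{(p-1)/2}=O(e^{-cp})$.

Thus the signed center making the smallest angle with $\varepsilon$ equals $U$, except with probability $O(e^{-cp})$. Averaged over the centers, $\operatorname{tr}E\operatorname{Cov}(U\mid\varepsilon)$ is then $O(R^2e^{-cp})=o(1)$. Apply (7) and Markov's inequality. ∎

Let $\mathcal F_n$ consist of the densities (5) with $\|\mathcal I-I_p\|\le\epsilon_n$, where $\epsilon_n\to0$ so slowly that this event has probability tending to one. On $\mathcal F_n$, we have $\sigma^2(f)=\kappa$ and $v(f)\to1$ uniformly.

First draw the centers without conditioning, and generate each error by choosing a label and a sign. Reveal all labels and signs, together with every center that is used more than once. Given this information, the errors are independent and of two kinds.

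- An error with a repeated label is standard normal about a known point, so $j_i=p$. For each $i$, this happens with probability at most $n/M\to0$.
- Any other error is distributed as $U+Z$, with $U$ uniform on the sphere.

In the second case, $E(U\mid\varepsilon)$ is parallel to $\varepsilon$. So $E\|E(U\mid\varepsilon)\|^2\le R^2E\rho^2$, and (7) gives
$$j_i\le p-R^2+R^2E\rho^2=p/\kappa+o(p).$$

Lemma B therefore applies with $v=\kappa$. Conditioning the centers on $f\in\mathcal F_n$ changes the law of the errors by $o(1)$ in total variation. This proves the lower bound, and Proposition 1 shows that the kernel estimator attains it.

When $f$ is known, use (4) with $\mathcal D=\{s\}$, $K=\omega/\mu_1$ and $h=h_n(1)$. For $p\le n^{\gamma_0}$ with $\gamma_0$ small, the bound in Lemma A tends to zero. Proposition 1 applied to (2) then gives risk at most $(1+o(1))r_n(1)$. ∎

### 5.3 Proof of Theorem 2

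#### 5.3.1 The Upper Bound

We use the following result of Guan (2024); see also Klartag and Lehec (2025). Let $\xi$ be a compactly supported log-concave vector in $\mathbb R^p$ with mean zero and identity covariance. Let $B_r$ be an independent standard Brownian motion, and put $\theta_r=r\xi+B_r$ and $A_r=\operatorname{Cov}(\xi\mid\theta_r)$. Then, for an absolute constant $C_0$,
$$E\operatorname{tr}A_r^2\le C_0\,p\qquad\text{for all }r>0. \tag{12}$$

**LEMMA L1.** *For $0<\delta<1$, there is a set $\mathcal N\subset\mathcal L_p$ such that every member of $\mathcal L_p$ is within $W_2$-distance $\delta\sqrt p$ of $\mathcal N$, and*
$$\log|\mathcal N|\le(2p)^{C_1/\delta^4},$$
*where $C_1$ depends only on $\kappa$.*

PROOF. We first show that $\xi$ is close to a Lipschitz image of a normal vector. Let $P_u$ be the law of $\xi+\sqrt uZ$, and fix $T\ge1$.

Put $a_r=E(\xi\mid\theta_r)$. By the filtering equations, $\tilde B_r=\theta_r-\int_0^ra_u\,du$ is a Brownian motion and $da_r=A_r\,d\tilde B_r$. So (12) gives $E\|a_r\|^2\le C_0pr$, and hence $E\|\theta_r-\tilde B_r\|^2\le C_0pr^3$. Divide by $r^2$ and take $r=1/T$ to obtain
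$$W_2^2(P_T,N(0,TI_p))\le C_0p/T .$$

The score $s_u$ of $P_u$ satisfies $-I_p/u\preceq\nabla s_u\preceq0$, because $P_u$ is a log-concave Gaussian convolution. The heat equation for $P_u$ is the continuity equation with velocity $-s_u/2$. The flow of this velocity field, run backwards from $u=T$ to $u=1/T$, is therefore a map $\Phi$ carrying $P_T$ to $P_{1/T}$. It is 1-Lipschitz, since $\langle s_u(y)-s_u(y'),y-y'\rangle\le0$. As $W_2^2(P_{1/T},P_0)\le p/T$, we obtain
$$W_2\big(\xi,\Phi(\sqrt TZ)\big)\le C\sqrt{p/T}.$$
After increasing $C$, such a map also exists without compact support. Indeed, conditioning $\xi$ on a large ball and restandardizing changes its law arbitrarily little in $W_2$.

For $f\in\mathcal L_p$, apply this to $\xi=\Sigma^{-1/2}\varepsilon$ with $T=C_\kappa/\delta^2$. We get a $\sqrt{\kappa T}$-Lipschitz map $\Psi$ with $W_2(\varepsilon,\Psi(Z))\le\delta\sqrt p/6$.

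Let $\Psi_k$ be the Hermite expansion of $\Psi$ up to degree $k=\lceil36\kappa T/\delta^2\rceil$. A term of degree $j$ contributes $j$ times its squared norm to $E\|\nabla\Psi(Z)\|_{HS}^2$, and this expectation is at most $\kappa Tp$. So
$$\|\Psi(Z)-\Psi_k(Z)\|_2\le\delta\sqrt p/6 .$$

The polynomial $\Psi_k$ lies in a ball of radius $2\sqrt{\kappa p}$ in a Hilbert space of dimension $p\binom{p+k}k\le(2p)^{k+1}$. This ball has a $\delta\sqrt p/6$-net whose log-cardinality is at most $(2p)^{k+1}\log(25\sqrt\kappa/\delta)$. The $W_2$-balls of radius $\delta\sqrt p/2$ about the corresponding laws cover $\mathcal L_p$. Choose one member of $\mathcal L_p$ from each ball that meets it. Since $k=O(\delta^{-4})$, the lemma follows. ∎

**LEMMA L2.** *For $0<\delta<1$, there is a $\delta^{-1/3}$-dictionary $\mathcal D$ with $|\mathcal D|\le|\mathcal N|$ and*
$$\sup_{f\in\mathcal L_p}\min_{g\in\mathcal D}\|g(\varepsilon)-s(\varepsilon)\|_2\le6\,\delta^{1/3}\sqrt p .$$

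PROOF. Let $t=\delta^{2/3}$. For $f\in\mathcal L_p$, let $s_t$ now denote the score of $V=\varepsilon+\sqrt tZ$. Then
$$s_t(V)=E\{s(\varepsilon)\mid V\}=-E(Z\mid V)/\sqrt t,$$
$$\nabla s_t(V)=E\{\nabla s(\varepsilon)\mid V\}+\operatorname{Cov}\{s(\varepsilon)\mid V\}\succeq-I_p .$$
Log-concavity gives $\nabla s_t\preceq0$, so $s_t$ is 1-Lipschitz. Because conditional expectation is the best predictor,
$$\|s_t(V)-s(\varepsilon)\|_2\le\|s(V)-s(\varepsilon)\|_2\le\sqrt{tp}. \tag{13}$$

Choose $f^\circ\in\mathcal N$ with $W_2(f,f^\circ)\le\delta\sqrt p$, and let $s_t^\circ$ be its smoothed score. Define $e_f(g)=\|g(V)+Z/\sqrt t\|_2$. Then
$$e_f(g)^2=e_f(s_t)^2+\|g(V)-s_t(V)\|_2^2,\qquad e_f(s_t)\le\sqrt{p/t}.$$
For 1-Lipschitz $g$, an optimal coupling gives $|e_f(g)-e_{f^\circ}(g)|\le\delta\sqrt p$. Since $s_t^\circ$ minimizes $e_{f^\circ}$, it follows that $e_f(s_t^\circ)\le e_f(s_t)+2\delta\sqrt p$. Hence
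$$\|s_t^\circ(V)-s_t(V)\|_2^2\le(4\delta/\sqrt t+4\delta^2)p\le8tp. \tag{14}$$

Let $\mathcal D$ consist of the maps $g(y)=Es_t^\circ(y+\sqrt tZ)$, for $f^\circ\in\mathcal N$. They are odd, $\|\nabla g\|\le1$, and $\nabla g$ is $t^{-1/2}$-Lipschitz. Each of $\|g(\varepsilon)-s_t^\circ(\varepsilon)\|_2$ and $\|s_t^\circ(\varepsilon)-s_t^\circ(V)\|_2$ is at most $\sqrt{tp}$. Together with (13) and (14), this gives
$$\|g(\varepsilon)-s(\varepsilon)\|_2\le(3+\sqrt8)\sqrt{tp}.\qquad ∎$$

To prove part (a), take $\delta^4=2C_1\log(2p)/\log n$. For small $\gamma_0$ and large $n$, we have $\delta<1$ and $\log|\mathcal D|\le\sqrt n$. Apply Lemma A with $\Lambda=2\kappa p\log n$ and $\|\Sigma\|\le\kappa$. Its bound is
$$O(\delta^{2/3}+1/\log n+\Lambda^Cn^{-c})=O(\delta^{2/3}),$$
provided $\gamma_0$ is small enough. This is the stated rate.

#### 5.3.2 The Lower Bound

Let $\tau=\min(1,\kappa-1)/2$. In (6), take $b=c_0\tau k^{-3}$, where $c_0$ is a small absolute constant. Note that $12\le k\le8/\gamma$.

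**LEMMA L3.** *Let $p\ge n^\gamma$. On a set of arrays $\Gamma$ whose probability tends to one, $f_\Gamma$ is symmetric and, uniformly:*

*(i) $\|\nabla^2\log f_\Gamma+I_p\|\le\tau$ and $\|\nabla^3\log f_\Gamma\|\le1$ everywhere;*

*(ii) $\|\Sigma-I_p\|=o(1)$;*

*(iii) $v(f_\Gamma)\le1-b^2/9$.*

*Moreover, the mixture $E_\Gamma f_\Gamma^{\otimes n}$ is within $o(1)$ of $\varphi^{\otimes n}$ in total variation.*

PROOF. Symmetry holds because $k$ is even.

*Derivatives.* The unit sphere has a $1/(2k)$-net with at most $(5k)^p$ points. The multilinear norm $\|\Gamma\|$ is at most twice its maximum over $k$-tuples from the net. A union bound gives $\|\Gamma\|\le4k\sqrt p$ with probability tending to one.

On $1/2\le\|z\|\le2$, the first three derivatives of $\|z\|$ and $z/\|z\|$ are bounded by absolute constants. On the unit sphere, the $j$th derivative of $z\mapsto\langle\Gamma,z^{\otimes k}\rangle$ has norm at most $k^j\|\Gamma\|$. With $z=y/\sqrt p$, the chain rule gives, for $j=2,3$,
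$$\|\nabla^jH\|\le Ck^{j+1}p^{1-j/2},\qquad \|\nabla^j(p\zeta_y^2)\|\le Cp^{1-j/2}.$$
This proves (i) for small $c_0$ and large $p$.

*Second moments.* For points $y_1,\dots,y_l$ with pairwise cosines $\rho_{ij}$, the Gaussian moment generating function gives
$$E_\Gamma\prod_{i\le l}\ell(y_i)=\exp\Big(b^2p\sum_{i<j}\zeta_{y_i}\zeta_{y_j}\rho_{ij}^k\Big). \tag{15}$$
The cosine $\rho$ of two independent standard normal vectors is independent of their lengths, and $E(p\rho^2)^j\le(2j-1)!!$ for all $j$. Thus $Ee^{2b^2p\rho^2}$ is bounded. By Cauchy–Schwarz,
$$\delta_p:=E\big[p\rho^ke^{b^2p\rho^k}\big]=O(p^{1-k/2}).$$
Our choice of $k$ makes both $n^2\delta_p$ and $p^2\delta_p$ tend to zero. From (15), with $l=1,2$,
$$E(z_\Gamma-1)^2\le\delta_p,\qquad E\|z_\Gamma\Sigma-I_p\|_{HS}^2\le p^2\delta_p .$$
This proves (ii).

*Total variation.* Choose $\lambda_n\to0$ with $n^2\delta_p/\lambda_n^2\to0$. The event $\mathcal E=\{|z_\Gamma-1|\le\lambda_n/n\}$ has probability tending to one. Let $P$ be the joint law of $\Gamma$ and a sample of size $n$ from $f_\Gamma$, and let $S=p\sum_{i<j}\rho_{ij}^k$ be computed from that sample.

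By (15) with $l=2$, $E_P(S;\mathcal E)\le n^2\delta_p$ for large $n$. So $P(S>\lambda_n)\to0$. By (15) with $l=n$, every event $A$ concerning the sample satisfies
$$P(A,\ \mathcal E,\ S\le\lambda_n)\le(1-\lambda_n/n)^{-n}e^{\lambda_n}\int_A\varphi^{\otimes n}.$$
Hence $P(A)\le\int_A\varphi^{\otimes n}+o(1)$ uniformly in $A$, which is the last assertion of the lemma.

*Information.* Under $\varphi$, the probability that $\zeta_y\ne1$ is at most $2e^{-c_1p}$, for an absolute $c_1>0$. So, for small $c_0$,
$$E_\Gamma\int\sqrt\ell\,\varphi=\int e^{-b^2p\zeta_y^2/8}\varphi(y)\,dy\le3e^{-b^2p/8}.$$
With probability tending to one, $\int\sqrt\ell\,\varphi\le e^{-b^2p/16}$ and $\mathcal E$ holds. Jensen's inequality then gives
$$\int f_\Gamma\log(f_\Gamma/\varphi)\ge-2\log\int\sqrt{f_\Gamma\varphi}\ge b^2p/8-o(1).$$
The Gaussian logarithmic Sobolev inequality (Gross, 1975) bounds the left side by
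$$\tfrac12E\|s(\varepsilon)+\varepsilon\|^2=\tfrac12(\operatorname{tr}\mathcal I-2p+\operatorname{tr}\Sigma).$$
By (ii), $p^{-1}\operatorname{tr}\mathcal I\ge1+b^2/4-o(1)$.

By (i), (ii) and $\mathcal I\succeq\Sigma^{-1}$, the eigenvalues of $\mathcal I$ lie in $[1-o(1),3/2]$. On this interval, $1/\lambda\le1-(\lambda-1)/2+o(1)$. Averaging over the eigenvalues gives $v(f_\Gamma)\le1-b^2/8+o(1)$, which proves (iii). ∎

Put $v_0=1+\tau$. Let $\mathcal F_n$ consist of the densities of $\sqrt{v_0}\,\varepsilon$, where $\varepsilon\sim f_\Gamma$ and $\Gamma$ lies in the set of Lemma L3. By (i), (ii) and $v_0<\kappa$, we have $\mathcal F_n\subset\mathcal L_p$ for large $n$, and $\sigma^2(f)\to v_0$ uniformly. By (iii) and $k\le8/\gamma$, we have $v(f)\le(1-c\gamma^6)v_0$.

The mixture of the $n$-fold products over this family is within $o(1)$ of $N(0,v_0I_p)^{\otimes n}$ in total variation. Lemma B with $j_i=p/v_0$ gives the lower bound, and Proposition 1 shows that the kernel estimator attains it.

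By (i), $\{s\}$ is a $2\kappa p$-dictionary for each $f\in\mathcal F_n$. The assertion for known $f$ follows from Lemma A and Proposition 1, with $K=\omega/\mu_1$ and $h=h_n(v_1)$. ∎

### 5.4 Proof of the Corollary

The positive assertions follow from parts (a) of the theorems.

For the negative assertions, pass to a subsequence along which the relevant part (b) applies. Take $K=\omega/\mu_1$ and $h=h_n(v)$, with $v=1$ for $\mathcal G_p$ and $v=v_1$ for $\mathcal L_p$. If some estimator had $\Delta_n\to0$, then Proposition 1 and the triangle inequality would bound its risk on $\mathcal F_n$ by $(1+o(1))r_n(v)$. This contradicts part (b). ∎
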